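\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\nA}{n_{\mathrm{A}}}
\newcommand{\nB}{n_{\mathrm{B}}}
\newcommand{\FR}{\widehat{F}_{\mathrm{R}}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\bs}{\beta^{*}}

\title{A Short Proof of the Bias and Variance Theorems for\\ Residual-Based Survey Data Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

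\begin{document}
\maketitle

\begin{abstract}
Poverty rates and many other survey targets are values of a finite population cumulative distribution function (CDF). For outcomes recorded only in a nonprobability sample, Flood and Mostafa estimate this CDF by combining regression residuals from that sample with the design weights of a probability sample. Their main result gives the bias and variance of the estimator at the limiting regression parameter and shows that both expressions remain asymptotically valid when the parameter is estimated. We give a short, self-contained proof of this result and of its two companion theorems on variance estimation, using only part of the original assumptions. The estimated parameter is handled one indicator at a time, through an elementary inequality for a single random variable and a random threshold. The argument needs no partition of the parameter space, no uniform law of large numbers, and no smooth limit function.
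\end{abstract}

\section{Introduction}\label{sec:intro}

Survey agencies are often asked what share of a population falls below a cutoff, such as an income line or a clinical limit. For an outcome $Y$ on a population $\cU$ of $N$ units, this share is
\[
F_N(t)=\frac1N\sum_{u\in\cU}\ind(Y_u\le t).
\]
In the data integration setting, $Y$ is recorded only in a nonprobability sample $\cB$. A probability sample $\cA$ supplies design weights, and the two samples share a set of covariates.

For population means, \citet{kim2021} link the samples by fitting a regression on $\cB$ and imputing the outcomes in $\cA$. \citet{flood2024}, hereafter FM, estimate $F_N(t)$ by adapting the residual method of \citet{chambers1986}. Their main result is the asymptotic bias and variance of this estimator. They compute both quantities at the limit $\bs$ of the fitted parameter $\bh$ (their Theorem~1), and show that replacing $\bs$ by $\bh$ has a vanishing effect (their Lemma~1 and Theorem~2). Their Theorems~3 and~4 treat a variance estimator in the same two stages.

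The difficult step is the replacement, because the estimator is a sum of indicators and $\bh$ depends on the outcomes inside them. The classical treatment of such problems, due to \citet{randles1982}, assumes a bound on the expected supremum of the increments over a neighborhood of the parameter. FM assume a bound only on the expected increments. Following \citet{wang2011}, they center at a smooth limit function, divide a neighborhood of $\bs$ into a growing number of cells, and apply union bounds to two families of remainders.

We use instead the fact that the parameter enters each indicator through one real threshold. If moving a threshold changes the indicator, then either the outcome lies in a fixed band of small probability, or the threshold has moved far on the probability scale. This holds however the threshold depends on the data, so linearity of expectation completes the argument. Splitting at a band is a familiar device, found for example in the comparison lemmas of \citet{audibert2007}. The closest inequality we know is that of \citet[Theorem~3.4]{avikainen2007} for variables with bounded density, extended by \citet{taguchi2020}. The variant below needs no condition on the distribution. For the variance estimator, we observe that it equals the squared point estimator minus an unbiased estimator of the squared mean, a standard construction for $U$-statistics \citep[e.g.,][]{wang2014}. The proofs invoke no result from these papers or from FM.

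Section~\ref{sec:background} sets the notation. Section~\ref{sec:results} states the results and compares our assumptions with those of FM, and Section~\ref{sec:discussion} reviews the simplification and its scope. Complete proofs are in the Appendix.

\section{Background and Preliminaries}\label{sec:background}

The units of $\cU=\{1,\dots,N\}$ follow the superpopulation model
\begin{equation}\label{model}
Y_u=m(X_u;\beta)+\nu(X_u)\epsilon_u,
\end{equation}
where $m$ and $\nu>0$ are known measurable functions, $\beta$ is an unknown vector, and the errors are i.i.d.\ with mean zero and CDF $G$. As in FM's calculations, the population covariates $X_1,\dots,X_N$ are held fixed. Probabilities and moments refer jointly to the errors and to the selection of both samples.

Sample $\cA$ has size $\nA$ and inclusion probabilities $\pi_u=\Pr(u\in\cA)>0$ and $\pi_{uv}=\Pr(u,v\in\cA)$, so that $\pi_{uu}=\pi_u$. For nonrandom $a_u$ and $a_{uv}$,
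\begin{equation}\label{HT}
\E\sum_{i\in\cA}a_i=\sum_{u\in\cU}\pi_ua_u,
\qquad
\E\sum_{h,i\in\cA}a_{hi}=\sum_{u,v\in\cU}\pi_{uv}a_{uv}.
\end{equation}
Sample $\cB$ has fixed size $\nB\ge2$ and an unknown selection mechanism. FM take $\bh$ to be a root in $b$ of $\sum_{j\in\cB}\{Y_j-m(X_j;b)\}W(X_j;b)$ for some function $W$. Its probability limit $\bs$ may differ from $\beta$ when selection into $\cB$ is not ignorable.

\section{Estimators and Asymptotic Results}\label{sec:results}

\subsection{Residual-based CDF and Variance Estimators}

We fix $t$ and omit it from the notation. For a parameter value $b$, put
\[
\epsilon_v(b)=\frac{Y_v-m(X_v;b)}{\nu(X_v)},\qquad
R_u(b)=\frac{t-m(X_u;b)}{\nu(X_u)},\qquad
I_{uv}(b)=\ind\big(\epsilon_v(b)\le R_u(b)\big).
\]
The empirical CDF of the residuals in $\cB$, evaluated at $R_i(b)$ and at $\min\{R_h(b),R_i(b)\}$, takes the respective values
\[
\hG_i=\frac1{\nB}\sum_{j\in\cB}I_{ij}(b),\qquad
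\hG_{hi}=\frac1{\nB}\sum_{j\in\cB}I_{hj}(b)I_{ij}(b).
\]
FM's point estimator is $\FR(\bh)$ and their variance estimator is $\hV(\bh)$, where
\begin{align}
\FR(b)&=\frac1N\sum_{i\in\cA}\frac{\hG_i}{\pi_i}
=\sum_{i\in\cA}\sum_{j\in\cB}\frac{I_{ij}(b)}{N\nB\pi_i},\label{Fdef}\\
\hV(b)&=\frac{1}{(\nB-1)N^2}\sum_{h,i\in\cA}
\left\{\Big(\frac1{\pi_h\pi_i}-\frac1{\pi_{hi}}\Big)\big(\nB\hG_h\hG_i-\hG_{hi}\big)
+\frac{\hG_{hi}-\hG_h\hG_i}{\pi_h\pi_i}\right\}.\label{Vdef}
\end{align}
The quantity they call $\widetilde V$ is $\hV(\bs)$. We measure the effect of moving the parameter by the fraction of indicators that change, and by its mean at a nonrandom $b$:
\[
D(b)=\frac1{N^2}\sum_{u,v\in\cU}\big|I_{uv}(b)-I_{uv}(\bs)\big|,
\qquad d(b)=\E D(b).
\]
Thus $d$ is a nonrandom function with values in $[0,1]$, and $d(\bh)$ denotes this function evaluated at $\bh$.

\subsection{Asymptotic Results}

Limits are taken along a sequence of populations with $N\to\infty$. We use four conditions.

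\begin{assumption}\label{as:weights}
There is a constant $K$ such that $N/(\nB\pi_u)\le K$ for all $N$ and all $u\in\cU$.
\end{assumption}

\begin{assumption}\label{as:beta}
$\bh=\bs+O_P(\nB^{-1/2})$ for a fixed vector $\bs$.
\end{assumption}

\begin{assumption}\label{as:local}
For every $M>0$, $\ \sup\{d(b):\|b-\bs\|\le M\nB^{-1/2}\}\to0$.
\end{assumption}

\begin{assumption}\label{as:iid}
Given the index sets $\cA$ and $\cB$, the residuals $\epsilon_j(\bs)$, $j\in\cB$, are i.i.d.\ with a nonrandom CDF $G^*$.
\end{assumption}

All four follow from FM's Assumptions~1--7. Their first two assumptions make $\nA/N$ and $\nB/N$ converge to positive limits and give $\pi_u\ge c_1\nA/N$ with $c_1>0$, which yields our Assumption~\ref{as:weights}. Our Assumption~\ref{as:beta} is contained in their fourth. The second half of their seventh, at exponent $1/2$, says that $d(\bs+\nB^{-1/2}s)=O(\nB^{-1/2})$ on compact sets of $s$. Our Assumption~\ref{as:local} asks only for $o(1)$. We read their bound as uniform on each compact set, which is how their proof uses it, and Section~\ref{sec:uniform} shows that a pointwise reading would make their Lemma~1 false. Our Assumption~\ref{as:iid} is their fifth, with the conditioning in their proofs written out. FM use the one symbol $G$ for both $G$ and $G^*$. We allow the two to differ, and setting $G^*=G$ gives their formulas as printed.

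The only tool we need is the following inequality.

\begin{proposition}\label{prop}
Let $Y$ and $C$ be real random variables with any joint distribution. Fix $c_0\in\mathbb{R}$, and for $c\in\mathbb{R}$ let $q(c)=\E|\ind(Y\le c)-\ind(Y\le c_0)|$. Then, for every $\delta>0$,
\[
\E\big|\ind(Y\le C)-\ind(Y\le c_0)\big|\le 2\delta+\frac{\E\,q(C)}{\delta}.
\]
\end{proposition}

Proposition~\ref{prop} turns a bound at fixed thresholds into a bound at a data-dependent one. Averaging it over pairs of units controls the estimated parameter. The next five statements carry the same numbers as their counterparts in FM.

\begin{lemma}\label{lem}
Under Assumptions~\ref{as:weights}--\ref{as:local},
\[
\E D(\bh)\to0\qquad\text{and}\qquad\E\big|\FR(\bh)-\FR(\bs)\big|\to0 .
\]
Hence $\FR(\bh)-\FR(\bs)=o_P(1)$, and $\FR(\bh)-\FR(\bs)-F(\bh)+F(\bs)=o_P(1)$ for any function $F$ that is continuous at $\bs$.
\end{lemma}

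FM's lemma is the last sentence, with $F$ the smooth limit in their sixth assumption. The moments at $\bs$ are exact and need no asymptotics.

\begin{theorem}\label{thm1}
Write $g_u=G^*(R_u(\bs))$ and $g_{uv}=G^*(\min\{R_u(\bs),R_v(\bs)\})$. Under Assumption~\ref{as:iid},
\[
\E\big[\FR(\bs)-F_N(t)\big]=\frac1N\sum_{u\in\cU}\big\{g_u-G(R_u(\beta))\big\},
\qquad \Var\big[\FR(\bs)\big]=V_1+V_2,
\]
where
\[
V_1=\frac1{N^2}\sum_{u,v\in\cU}\Big(\frac{\pi_{uv}}{\pi_u\pi_v}-1\Big)g_ug_v,
\qquad
V_2=\frac1{\nB N^2}\sum_{u,v\in\cU}\frac{\pi_{uv}}{\pi_u\pi_v}\,(g_{uv}-g_ug_v).
\]
\end{theorem}

In particular, the bias is zero when $\bs=\beta$ and $G^*=G$. Lemma~\ref{lem} carries both formulas over to the fitted parameter, which completes the main result.

\begin{theorem}\label{thm2}
Under Assumptions~\ref{as:weights}--\ref{as:local},
\[
\E\FR(\bh)-\E\FR(\bs)\to0
\qquad\text{and}\qquad
\Var\big[\FR(\bh)\big]-\Var\big[\FR(\bs)\big]\to0 .
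\]
\end{theorem}

The two remaining theorems concern the variance estimator, first at $\bs$ and then at $\bh$.

\begin{theorem}\label{thm3}
Under Assumption~\ref{as:iid}, if all $\pi_{uv}$ are positive, then $\E\hV(\bs)=\Var[\FR(\bs)]$.
\end{theorem}

FM use the positivity of $\pi_{uv}$ tacitly when they take design expectations. It cannot be dropped, since our proof shows that in general the bias of $\hV(\bs)$ is $N^{-2}\sum_{u,v:\,\pi_{uv}=0}g_ug_v$.

\begin{theorem}\label{thm4}
Suppose that Assumptions~\ref{as:weights}--\ref{as:local} hold and that, for a constant $L$, $\pi_h\pi_i\le L\pi_{hi}$ for all $h,i\in\cA$. Then $\E|\hV(\bh)-\hV(\bs)|\to0$, and hence $\hV(\bh)-\hV(\bs)=o_P(1)$.
\end{theorem}

The design condition here is FM's lower bound $(\pi_{hi}-\pi_h\pi_i)/\pi_{hi}\ge M_1$, rewritten with $L=1-M_1$.

\subsection{The Role of Uniformity}\label{sec:uniform}

The following example explains our reading of FM's seventh assumption and plays no part in the proofs. Let $\nA=\nB=n_k=4^{5^k}$ and $N=4n_k$ for $k\ge1$. Half of the units have $X=1$ and half have $X=-1$. Draw $\cA$ by simple random sampling, and independently draw $\cB$ by stratified random sampling, with three quarters of its units from $X=1$. Take standard normal errors with CDF $\Phi$, and set $\nu=1$, $t=\beta=\bs=0$, and
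\[
H=\{1/n_k:k\ge1\},\qquad m(x;b)=b+x\,\ind(b\notin H),\qquad W(x;b)=\ind(b\notin H).
\]
Then $\bh=1/n_k$ solves the estimating equation.

Here $I_{uv}(b)$ equals $\ind(\epsilon_v\le-X_u)$ for $b\notin H$ and $\ind(\epsilon_v\le-X_v)$ for $b\in H$. Its population average therefore tends to $1/2$ uniformly in $b$, and FM's first six assumptions hold. For fixed $s>0$ and $\alpha\in(1/4,1/2]$, we eventually have $1/n_k<sn_k^{-\alpha}<1/n_{k-1}$. So for every fixed real $s$, eventually $sn_k^{-\alpha}\notin H$ and $D(sn_k^{-\alpha})=0$. Both halves of their seventh assumption thus hold pointwise. Nevertheless, in probability, $\FR(\bs)\to1/2$ while $\FR(\bh)\to\frac34\Phi(-1)+\frac14\Phi(1)<1/2$.

\section{Discussion}\label{sec:discussion}

All of the limit statements reduce to one fact: the expected fraction of indicators changed by estimating the parameter tends to zero. Proposition~\ref{prop} gives this fact without using independence between units, continuity of $m$, or the dimension of $\beta$. FM's positivity condition for $\cB$, their bound on design variances, the uniform convergence and differentiability in their sixth assumption, and the first half of their seventh are not needed. We retain two of their ingredients, namely the bounding of weighted sample sums by population sums and the product moments behind Theorem~\ref{thm1}.

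The shorter route also avoids two steps of the original argument that would need further justification. There, the within-cell remainder is bounded at a fixed $s$ before a random $s$ is substituted, and the proof of Theorem~4 replaces coefficients by their extreme values in a sum whose terms can have either sign. Here the threshold is random from the outset, and sums are compared through absolute values.

Like the original statements, Theorems~\ref{thm2} and~\ref{thm4} concern absolute differences. Since $V_1+V_2$ itself tends to zero under FM's assumptions, they do not say that the ratio of $\hV(\bh)$ to $\Var[\FR(\bh)]$ tends to one. Studying that ratio would require accounting for the first-order contribution of $\bh$, and we make no claim about it.

\begin{thebibliography}{9}

\bibitem[Audibert and Tsybakov(2007)]{audibert2007}
Audibert, J.-Y., \& Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{The Annals of Statistics, 35}, 608--633.

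\bibitem[Avikainen(2007)]{avikainen2007}
Avikainen, R. (2007). Convergence rates for approximations of functionals of SDEs. arXiv:0712.3635.

\bibitem[Chambers and Dunstan(1986)]{chambers1986}
Chambers, R. L., \& Dunstan, R. (1986). Estimating distribution functions from survey data. \emph{Biometrika, 73}, 597--604.

\bibitem[Flood and Mostafa(2024)]{flood2024}
Flood, J. R. A., \& Mostafa, S. A. (2024). Survey data integration for distribution function and quantile estimation. arXiv:2409.14284. (We follow the version with this title. In the version titled \emph{Survey data integration for distribution function estimation}, Lemma~1 and Theorem~1 appear as Theorems~1 and~2.)

\bibitem[Kim et~al.(2021)]{kim2021}
Kim, J. K., Park, S., Chen, Y., \& Wu, C. (2021). Combining non-probability and probability survey samples through mass imputation. \emph{Journal of the Royal Statistical Society, Series A, 184}, 941--963.

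\bibitem[Randles(1982)]{randles1982}
Randles, R. H. (1982). On the asymptotic normality of statistics with estimated parameters. \emph{The Annals of Statistics, 10}, 462--474.

\bibitem[Taguchi(2020)]{taguchi2020}
Taguchi, D. (2020). A generalized Avikainen's estimate and its applications. arXiv:2001.05608.

\bibitem[Wang and Opsomer(2011)]{wang2011}
Wang, J. C., \& Opsomer, J. D. (2011). On asymptotic normality and variance estimation for nondifferentiable survey estimators. \emph{Biometrika, 98}, 91--106.

\bibitem[Wang and Lindsay(2014)]{wang2014}
Wang, Q., \& Lindsay, B. (2014). Variance estimation of a general U-statistic with application to cross-validation. \emph{Statistica Sinica, 24}, 1117--1141.

\end{thebibliography}

\appendix
\section*{Appendix: Proofs}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[Proof of Proposition~\ref{prop}]
The indicators at $c$ and $c_0$ differ exactly when $Y$ lies in $S_c=(\min\{c,c_0\},\max\{c,c_0\}]$, so $q(c)=\Pr(Y\in S_c)$. Let $J$ be the union of all $S_c$ with $q(c)\le\delta$. On each side of $c_0$ these intervals are nested, so their union is that of an increasing sequence of them and contains $Y$ with probability at most $\delta$. Hence $\Pr(Y\in J)\le2\delta$. If $Y\in S_C$, then $Y\in J$ or $q(C)>\delta$. By Markov's inequality, the latter event has probability at most $\E\,q(C)/\delta$.
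\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem}]
We have $I_{uv}(b)=\ind(Y_v\le c_{uv}(b))$ for the nonrandom function $c_{uv}(b)=m(X_v;b)+\nu(X_v)R_u(b)$. Apply Proposition~\ref{prop} with $Y=Y_v$, $C=c_{uv}(\bh)$ and $c_0=c_{uv}(\bs)$, and write $q_{uv}$ for the corresponding $q$. For every $b$, the average of $q_{uv}(c_{uv}(b))$ over $u,v\in\cU$ is $d(b)$. Averaging the $N^2$ inequalities therefore gives
\[
\E D(\bh)\le2\delta+\frac{\E\,d(\bh)}{\delta}.
\]
By Assumptions~\ref{as:beta} and~\ref{as:local}, $d(\bh)\to0$ in probability, and hence in mean because $0\le d\le1$. As $\delta$ is arbitrary, $\E D(\bh)\to0$.

By Assumption~\ref{as:weights}, each coefficient in the double sum \eqref{Fdef} is at most $K/N^2$. Thus, for all samples and all $b$,
\begin{equation}\label{dom}
0\le\FR(b)\le K,\qquad \big|\FR(b)-\FR(\bs)\big|\le K\,D(b).
\end{equation}
Taking $b=\bh$ proves the second limit. Finally, $\nB\ge N/K\to\infty$, so $\bh\to\bs$ in probability and $F(\bh)-F(\bs)=o_P(1)$.
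\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Evaluate all indicators at $\bs$. For $j,k\in\cB$, Assumption~\ref{as:iid} gives
\begin{equation}\label{mom}
\E[I_{ij}\mid\cA,\cB]=g_i,\qquad
\E[I_{hj}I_{ik}\mid\cA,\cB]=
\begin{cases}g_hg_i,&j\ne k,\\ g_{hi},&j=k.\end{cases}
\end{equation}
A fraction $1/\nB$ of the pairs $(j,k)$ have $j=k$. Applying \eqref{mom} and then \eqref{HT} to \eqref{Fdef} and to its square,
\[
\E\FR(\bs)=\frac1N\sum_{u\in\cU}g_u,\qquad
\E\big[\FR(\bs)^2\big]=\frac1{N^2}\sum_{u,v\in\cU}\frac{\pi_{uv}}{\pi_u\pi_v}
\Big(g_ug_v+\frac{g_{uv}-g_ug_v}{\nB}\Big).
\]
The second expression minus the square of the first is $V_1+V_2$. The bias formula follows because $\Pr(Y_u\le t)=G(R_u(\beta))$ by \eqref{model}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Let $e=\E|\FR(\bh)-\FR(\bs)|$, which tends to zero by Lemma~\ref{lem}. The two means differ by at most $e$. Both estimators lie in $[0,K]$, where $|x^2-y^2|\le2K|x-y|$. So the second moments differ by at most $2Ke$, as do the squared means, and the variances differ by at most $4Ke$.
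\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
In \eqref{Vdef}, the factor multiplying $1/(\pi_h\pi_i)$ is $(\nB-1)\hG_h\hG_i$. The factor multiplying $-1/\pi_{hi}$ is $\nB\hG_h\hG_i-\hG_{hi}=\nB^{-1}\sum_{j\ne k}I_{hj}(b)I_{ik}(b)$. Therefore
\begin{equation}\label{ident}
\hV(b)=\FR(b)^2-Q(b),\qquad
Q(b)=\sum_{h,i\in\cA}\ \sum_{\substack{j,k\in\cB\\ j\ne k}}
\frac{I_{hj}(b)I_{ik}(b)}{N^2\nB(\nB-1)\pi_{hi}} .
\end{equation}
By \eqref{mom} and \eqref{HT}, $\E Q(\bs)=N^{-2}\sum_{u,v:\,\pi_{uv}>0}g_ug_v$. This equals $\{\E\FR(\bs)\}^2$ when all $\pi_{uv}$ are positive, and taking expectations in \eqref{ident} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
The identity \eqref{ident} is algebraic and holds for every $b$. Since $\nB-1\ge\nB/2$, each coefficient of $Q$ is at most $2L/(N^2\nB^2\pi_h\pi_i)\le2LK^2/N^4$. A product of two indicators changes by at most the sum of the absolute changes of its factors. Extending the sum to all $h,i,j,k\in\cU$ thus gives $|Q(b)-Q(\bs)|\le4LK^2D(b)$. Combining this with \eqref{dom} and Lemma~\ref{lem},
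\[
\E\big|\hV(\bh)-\hV(\bs)\big|\le(2+4L)K^2\,\E D(\bh)\to0 .\qedhere
\]
\end{proof}

\end{document}
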